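# Exact Verification of Binary-Tree Gaussian Process Abstractions Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary-tree Gaussian processes (BTGPs) learn piecewise-constant models of stochastic systems, from which an interval Markov chain can be read off directly. Interval iteration approximates the resulting reachability bounds, but approximation cannot compare a bound with a threshold that it might equal. The transition probabilities involve values of the normal distribution function that are not even known to be irrational. We show that the exact threshold problem is nevertheless decidable, without any number-theoretic conjecture, because all these values together satisfy at most one irreducible algebraic relation. The proof does not tell whether this relation exists, and in that respect it is nonconstructive. A quantitative version gives an explicit doubly exponential algorithm that needs one ternary symbol of advice per input length, and none for truncated noise. We also prove that the lower reachability bound is transcendental unless one geometric parameter takes a single exceptional value, the same for all dimensions, precisions and data. Decidability extends to polytopic cells, correlated noise and, on bounded horizons, piecewise-polynomial dynamics.

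## 1. Introduction

Formal verification of a stochastic system asks whether a specification holds with probability at least $p$. For finite Markov chains with rational entries, linear algebra answers this exactly. For continuous-state systems with Gaussian noise, the available methods compute an interval around the probability and refine it until it excludes $p$. If the probability equals $p$, refinement never ends.

Schön et al. (2024) learn unknown dynamics with the *binary-tree* (BT) *kernel* of Cohen et al. (2022). The resulting *binary-tree Gaussian process* (BTGP) is constant on the cells of a partition, which they exploit to build an *interval Markov chain* (IMC) quickly. The BTGP has two further features that a squared-exponential model lacks. Rational data give rational posterior means and variances, and the learned mean dynamics reduce to a finite chain with no discretization error. It is therefore natural to ask whether BTGP models and their abstractions can be verified *exactly*.

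The obstacle is arithmetic. The transition probabilities are polynomials in values of the standard normal distribution function $\Phi$, and we know of no accepted proof that even $\Phi(1)$ is irrational. We show that such questions need not be resolved. Our contributions are the following.

- The exact threshold problem for both reachability bounds of the IMC is decidable. With one symbol of advice per input length it is solvable in doubly exponential time, and for truncated Gaussian noise no advice is needed (Theorem 3).
- All instances whose lower bound is algebraic have the same normalized radius. On every other instance, interval iteration separates the lower bound from the threshold. We also quantify the separation (Theorem 4).
- Behind both results is an arithmetic statement: among all irreducible polynomials of a given size, at most one is very small at the relevant values of $\Phi$ (Theorem 2).
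- Decidability extends to polytopic cells and correlated noise. On bounded horizons, it extends to piecewise-polynomial dynamics and to the full BTGP posterior (Theorem 5).

**Related work:** Reachability in IMCs with rational bounds can be decided in polynomial time (Chen et al., 2013) and approximated by interval iteration (Haddad and Monmege, 2018). For continuous spaces, Abate et al. (2010) give approximations with error bounds, and Bouyer et al. (2020) solve qualitative and approximate problems for a class of stochastic hybrid systems. Abdulla et al. (2007) discuss the gap between approximate and exact analysis for countable chains. We are not aware of an earlier decidability result for exact reachability thresholds under Gaussian noise.

The closest precedent is due to Aziz et al. (2000), who decide exact thresholds for continuous-time Markov chains using the Lindemann–Weierstrass theorem. Majumdar et al. (2020) treat continuous-time decision processes, conditionally on Schanuel's conjecture. In both cases, a theorem or a conjecture describes all relations among the constants involved. No such theorem is available here, and we assume no conjecture.

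The *unnormalized* integrals $\int_0^a e^{-t^2/2}dt$ are values of E-functions, and their algebraic independence is a classical consequence of the Siegel–Shidlovskii theorem (Shidlovskii, 1989). Lang (1962) and Adamczewski and Faverjon (2025) give quantitative versions, with constants that depend on the functions and the degree. Our Theorem 1 follows the same classical method and makes this dependence explicit for our family. Its zero estimate is a simple case of the Wronskian approach of Bertrand and Beukers (1985).

Statements of the form "at least one of two numbers is irrational" are known for gamma integrals (Rivoal, 2012). The form of Theorem 2 is modeled on the Landau–Page theorem on exceptional zeros. Theorem 5 combines an algorithm of Adamczewski and Rivoal (2018) with the classical fact that simple extensions of computable fields are computable (Fröhlich and Shepherdson, 1956).

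Sec. 2 states the problem. Sec. 3 develops the arithmetic, and Sec. 4 applies it to verification. Sec. 5 gives two examples. All proofs are in the appendix.

## 2. Preliminaries and Problem Statement

We write $\exp_k$ for the $k$-fold iterate of $x\mapsto2^x$. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. All constants implied by $O(\cdot)$ are absolute and effectively computable. Put
$$E(a):=\int_0^ae^{-t^2/2}dt,\qquad \theta:=(2\pi)^{-1/2},\qquad U(a):=\theta E(a)=\Phi(a)-\tfrac12 .$$

**Binary-tree Gaussian processes:** Consider $x_{t+1}=f(x_t)+v_t$ on a bounded box $\mathbb X\subset\mathbb R^n$, with independent $v_t\sim\mathcal N(0,\sigma_v^2I_n)$. Trajectories that leave $\mathbb X$ are absorbed in a failure state. After $q$ rounds of bisection, $\mathbb X$ is divided into boxes $\Xi(s)$, $s\in\mathbb S:=\{0,1\}^q$, with centers $\xi(s)$ and half-widths $h_d(s)>0$.

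The BT kernel assigns to two points the sum of the weights $w_i\ge0$ over all $i$ for which their strings share the first $i$ bits. For each output coordinate $d$, the posterior mean $\mu_d(s)$ and the posterior variance are constant on $\Xi(s)$.

**Interval Markov chains:** Fix error radii $\varepsilon_d(s)\ge0$ and variances $\sigma_d(s)^2>0$. Following Schön et al. (2024), consider the product Gaussians with these variances and with means within $\varepsilon_d(s)$ of $\mu_d(s)$. Let $\underline{\mathbf t}(s'|s)$ and $\overline{\mathbf t}(s'|s)$ be the least and greatest mass that they give to $\Xi(s')$. The mass of an interval decreases as the mean moves away from its center, so both bounds have the form
$$\prod_{d=1}^n\left[U\!\left(\frac{\rho_d+h_d(s')}{\sigma_d(s)}\right)-U\!\left(\frac{\rho_d-h_d(s')}{\sigma_d(s)}\right)\right].\tag{1}$$
For $\underline{\mathbf t}$ we have $\rho_d=|\xi_d(s')-\mu_d(s)|+\varepsilon_d(s)$. For $\overline{\mathbf t}$ we have $\rho_d=\max\{|\xi_d(s')-\mu_d(s)|-\varepsilon_d(s),0\}$.

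A row $\mathbf t(\cdot|s)$ is *admissible* if it lies between these bounds and its sum is at most one. The missing mass goes to the failure state. This is the feasible set of the linear program of Schön et al.

**Reachability specifications:** Let $\mathcal T\subset\mathbb S$ be a nonempty set of target cells and let $s_{\rm init}\notin\mathcal T$. Denote by $\underline V$ and $\overline V$ the least and greatest probability of reaching $\mathcal T$ from $s_{\rm init}$ when an admissible row is chosen at each step. If $\varepsilon=0$ and $\sigma_d=\sigma_v$, both equal the reachability probability of the continuous-state system with drift $\mu$.

**Problem statement:** We consider the following exact version of the verification task.

**Problem 1.** Given the above model and $p\in[0,1]$, determine the signs, in $\{-,0,+\}$, of $\underline V-p$ and $\overline V-p$.

**Assumption 1.** The numbers $\xi_d(s)$, $h_d(s)$, $\mu_d(s)$, $\sigma_d(s)^2$, $\varepsilon_d(s)$ and $p$ are rational. The input lists them in binary and has length at most $L\ge2$. In particular, $n,2^q\le L$.

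**Remark 1.** If the data, the weights and $\sigma_v^2$ are rational, then so are the BT Gram matrix and the posterior moments. The error radii are upper bounds and can be rounded up. One may take $\sigma_d(s)^2$ to be the posterior variance, as Schön et al. do, or $\sigma_v^2$, or their sum. With $\sigma_v^2$, valid error radii make the intervals contain the true transition probabilities. Our results hold for each choice.

## 3. Arithmetic of Gaussian Transition Probabilities

Every argument of $U$ in (1) has a rational square. For each $a>0$ with $a^2\in\mathbb Q$, introduce an indeterminate $u_a$ with *index* $a$, and set $u_0:=0$ and $u_{-a}:=-u_a$. The *height* of $u_a$ is the larger of the numerator and the denominator of $a^2$. For $P\in\mathbb Z[u]$, we write $P(U)$ and $P(E)$ for its values at $u_a=U(a)$ and $u_a=E(a)$.

Let $\mathsf M(P)$ be the Mahler measure, that is, the geometric mean of $|P|$ on the unit torus. It is multiplicative. A nonzero integer polynomial with partial degrees $d_i$ satisfies $1\le\mathsf M(P)\le\|P\|\le2^{\sum d_i}\mathsf M(P)$ (Mahler, 1962).

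**Definition 1 (Size classes).** For an integer $\ell\ge2$, let $\mathcal P_\ell$ consist of the nonzero $P\in\mathbb Z[u]$ with $\deg P\le\ell$ and $\mathsf M(P)\le2^\ell$ that involve at most $\ell$ variables, each of height at most $2^\ell$.

The class $\mathcal P_\ell$ is closed under taking factors, and its members satisfy $\|P\|\le4^{\ell^2}$.

### 3.1 Unnormalized Integrals

The number of integrals, their arguments and the degree all grow with the input. We therefore need a lower bound that is uniform in all three.

**Theorem 1 (Uniform lower bound).** There is an effective absolute constant $C$ with the following property. Let $r_1,\dots,r_m$ be distinct positive rationals, and let $B\ge2$ be an integer with $Br_j\in\mathbb Z$ and $r_j\le B$ for all $j$. Put $e_j:=\int_0^1e^{-r_jt^2}dt$. For $D\ge1$, every nonzero $Q\in\mathbb Z[X_1,\dots,X_m]$ of degree at most $D$ satisfies
$$\log|Q(e_1,\dots,e_m)|\ \ge\ -\Big(B^{\,C(D+1)^{10m}}+\log\|Q\|\Big)^2 .$$

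**Corollary 1.** Every $P\in\mathcal P_\ell$ satisfies $|P(E)|\ge1/\exp_3(O(\ell^2))$.

### 3.2 Normalized Integrals

Corollary 1 does not bound $P(U)$, because $\theta$ might be algebraic over the field generated by the $E(a)$. However, the same factor $\theta$ multiplies every integral in every instance. Two independent relations would allow us to eliminate it.

**Theorem 2 (At most one small polynomial).** There is an effective integer $c$ such that the following holds for every $\ell\ge2$, with $\eta_\ell:=1/\exp_3(\ell^c)$.

(a) Every homogeneous $P\in\mathcal P_\ell$ satisfies $|P(U)|\ge\eta_\ell$.

(b) Up to sign, at most one irreducible $P\in\mathcal P_\ell$ satisfies $|P(U)|<\eta_\ell$.

Any two nonzero polynomials lie in a common class $\mathcal P_\ell$. Hence, up to sign, at most one irreducible polynomial in $\mathbb Z[u]$ vanishes at $U$. We call it $P_*$ if it exists.

**Corollary 2 (Sign determination).**

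(a) The sign of $P(U)$ is a computable function of $P\in\mathbb Z[u]$.

(b) There are symbols $\alpha_\ell\in\{-,0,+\}$ and an explicit algorithm that, given $\ell$, $\alpha_\ell$ and $P\in\mathcal P_\ell$, returns the sign of $P(U)$ in time $\exp_2(\ell^{O(1)})$. For homogeneous $P$, it does not need $\alpha_\ell$.

## 4. Verification Approach

### 4.1 Deciding the Threshold Problem

The optimal mean shifts in (1) are rational, and the optimal rows are vertices of polytopes. This reduces Problem 1 to finitely many sign tests.

**Theorem 3 (Exact verification).** Under Assumption 1, the following hold.

(a) Problem 1 is decidable.

(b) An explicit algorithm solves it in time $\exp_2(L^{O(1)})$, given one symbol from $\{-,0,+\}$ that depends only on $L$.

(c) Suppose that each Gaussian coordinate is conditioned to lie within $\kappa$ standard deviations of its mean, where the rational $\kappa>0$ is part of the input. Then an explicit algorithm solves Problem 1 in time $\exp_2(L^{O(1)})$ without advice.

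**Remark 2 (Nonconstructivity).** The algorithm in (a) is a single finite program that contains $P_*$ as a constant if $P_*$ exists. We cannot identify this program, and we prove no time bound for it. We expect that $P_*$ does not exist. The explicit program written under that expectation never gives a wrong answer. It can fail to halt only when it tests a nonzero multiple of $P_*$.

### 4.2 Termination of Interval Iteration

We next locate the possible ties in terms of the model. Define the *normalized radius* of an instance by
$$R:=\max_{s\notin\mathcal T}\ \max_d\ \max_{x\in\mathbb X}\ \frac{|x_d-\mu_d(s)|+\varepsilon_d(s)}{\sigma_d(s)} .$$

**Theorem 4 (One exceptional radius).**

(a) There is a real number $R_*$ such that $\underline V$ is transcendental for every instance with $R\ne R_*$.

(b) There is an effective constant $c'$, and for every $L$ a real number $R_L$, such that every instance of length at most $L$ with $R\ne R_L$ satisfies
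$$|\underline V-p|\ \ge\ 1/\exp_3(L^{c'}).$$

Consequently, interval iteration for $\underline V$ excludes $p$ after finitely many steps if $R\neq R_*$, and after at most $\exp_2(L^{O(1)})$ steps if $R\ne R_L$.

The number $R_*$ does not depend on the dimension, the precision, the target or the data.

### 4.3 General Cells and Correlated Noise

Without axis-aligned cells and diagonal covariances, the transition probabilities no longer factor as in (1). Decidability survives, with the same kind of nonconstructivity and without a time bound.

**Theorem 5 (Extensions).** Let $\mathbb X$ be partitioned into finitely many bounded rational polytopes. On each cell, let the noise be Gaussian with a rational positive-definite covariance. Let initial states and thresholds be rational, and let targets and atomic propositions be unions of cells. The following are decidable:

(a) PCTL\* model checking, including infinite-horizon reachability, if the drift is a rational constant on each cell;

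(b) exact bounded-horizon reachability, if the drift is a polynomial with rational coefficients on each cell;

(c) exact bounded-horizon reachability, if the drift is drawn once from a BTGP posterior with rational mean and covariance and is then kept fixed along the trajectory.

Part (b) includes linear Gaussian systems and drifts given by ReLU networks with rational weights.

## 5. Case Study

Let $n=q=1$ and $\mathbb X=[-a,a]$ with rational $a>0$, and let the target be $[0,a]$. Take $\mu=0$, $\sigma=1$ and $\varepsilon=0$. Then
$$\underline V=\frac{U(a)}{1-U(a)},\qquad R=a .$$
For $a=1$ this gives $\underline V\approx0.5182$. Removing the exception from Theorem 4(a) would prove that $\Phi(a)$ is transcendental for every nonzero rational $a$. The arithmetic obstacle is thus present already with two cells.

Now take the benchmark of Schön et al. (2024), with $\mathbb X=[-10,10]^2$ and $q=12$, rational parameters, and the target represented by cells. Its lower bound is a ratio of determinants with thousands of rows. By Theorem 4, it is transcendental at every initial cell outside the target unless the single number
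$$\max_{s\notin\mathcal T,\,d}\ \frac{10+|\mu_d(s)|+\varepsilon_d(s)}{\sigma_d(s)}$$
equals $R_*$. This is the same $R_*$ as in the two-cell example.

## 6. Conclusion

BTGP models and their interval abstractions can be verified exactly, and ties in the lower bound are confined to at most one normalized radius. Our time bounds are of theoretical interest only. It remains open whether the advice can be removed from Theorem 3(b), and whether exact infinite-horizon reachability is decidable for piecewise-affine drifts with nondegenerate Gaussian noise.

## Appendix A. Proof of Theorem 1

The notation introduced in this appendix is local to it. Put $G_j(z):=e^{-r_jz^2}$ and $F_j(z):=\int_0^zG_j$, so that $e_j=F_j(1)$. Let $Y_1=1,Y_2,\dots,Y_M$ be the distinct functions among the monomials of degree at most $D$ in the $F_j$ and $G_j$. Then $D<M\le(D+1)^{2m}$.

Each $Y_i$ has the form $e^{-\lambda_iz^2}F^\beta$, and we order them by nondecreasing $|\beta|$. Then $Y'=AY$, where $A$ is lower triangular, with diagonal entries $-2\lambda_iz$ and constant entries elsewhere. The matrix $BA$ has entries in $\mathbb Z[z]$, and $\sum_j\|A_{ij}\|\le3DB$ for each $i$.

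**Step 1: The $Y_i$ are linearly independent over $\mathbb C(z)$.** The function $w:=e^{-z^2/B}$ is transcendental over $\mathbb C(z)$, and $G_j=w^{Br_j}$. It therefore suffices to show that the $F_j$ are algebraically independent over $\mathbb C(z,w)$.

We use the theorem of Ostrowski (1946). If primitives of elements of a differential field of meromorphic functions containing $\mathbb C$ are algebraically dependent over that field, then a nontrivial $\mathbb C$-linear combination of them lies in the field.

Suppose that $\sum c_jF_j\in\mathbb C(z,w)$. Expand this element in $\mathbb C(z)((w))$ and differentiate. The coefficient $g\in\mathbb C(z)$ of $w^{Br_j}$ satisfies $g'-2r_jzg=c_j$. A finite pole of $g$ would give a pole on the left, and a nonzero polynomial $g$ would give positive degree. Hence $g=0$ and $c_j=0$ for every $j$.

**Step 2: An auxiliary function.** Write $[k]:=\lfloor k/2\rfloor!$, and call $g_k$ the $k$th *normalized coefficient* of $\sum g_kz^k/[k]$. The ratio $[k+l]/([k][l])$ is an integer not exceeding $2^{k+l}$.

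The $k$th normalized coefficients of $F_j$ and $G_j$ have absolute value at most $B^k$. They become integers after multiplication by $B^k\operatorname{lcm}(1,\dots,k)$. Put $\gamma:=4^DB$. Multiplying at most $D$ series shows that the $k$th normalized coefficient of $Y_i$ has absolute value at most $\gamma^k$. It becomes an integer after multiplication by $B^k\operatorname{lcm}(1,\dots,k)^D\le\gamma^k$.

Let $\omega\ge M^2$ be an integer with $N:=8M\omega\ge64\gamma^2$. Put $T:=MN-\omega$ and $K:=M^4\log B$. We write $x\lesssim y$ for $x\le e^{O(KN)}y$.

We seek polynomials $P_1,\dots,P_M$ of degree less than $N$, with integer normalized coefficients, such that
$$h:=\sum_iP_iY_i\quad\text{satisfies}\quad\operatorname{ord}_0h\ge T .$$
After clearing denominators, these are $T$ homogeneous equations in $MN$ unknowns, with integer coefficients bounded by $(2\gamma^2)^T$. Siegel's lemma gives a nonzero integer solution bounded by $(MN(2\gamma^2)^T)^{T/\omega}\lesssim1$. By Step 1, $h\ne0$.

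Multiply all the $P_i$, and hence $h$, by $[N]$. Then $P_i\in\mathbb Z[z]$ and $\|P_i\|\lesssim N^{N/2}$. The $k$th normalized coefficient of $h$ is $\lesssim N^{N/2}(2\gamma)^k$ in absolute value. Therefore
$$\max_{|z|\le2}|h(z)|\ \lesssim\ N^{N/2}\sum_{k\ge T}\frac{(4\gamma)^k}{[k]}\ \lesssim\ N^{N/2-T/2}.\tag{2}$$
For the last step, the terms at least halve when $k$ increases by two, and $[T]\ge N^{T/2}e^{-O(T)}$.

**Step 3: A zero estimate.** Define row vectors $p_0:=(P_1,\dots,P_M)$ and $p_{k+1}:=p_k'+p_kA$. Then $\deg p_k\le N-1+k$, and $(p_0y)^{(k)}=p_ky$ for every solution $y$ of $y'=Ay$.

Let $\rho$ be maximal such that $p_0,\dots,p_{\rho-1}$ are independent over $\mathbb C(z)$, and let $\Pi$ be the matrix with these rows. The entire functions $p_0y$ satisfy a common linear differential equation of order $\rho$. They therefore form a complex vector space $\mathcal V$ of dimension at most $\rho$.

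Let $J$ index the columns of $\Pi$ that are not in the $\mathbb C(z)$-span of the later columns. Then $|J|=\rho$, and $\Delta:=\det\Pi_J$ is a nonzero polynomial with
$$\deg\Delta\le\rho(N-1)+\rho(\rho-1)/2 .$$

The fundamental matrix $\mathcal Y$ with $\mathcal Y(0)=I$ is entire and lower triangular, with diagonal entries $e^{-\lambda_jz^2}$. For $j\in J$, column $j$ of $\Pi\mathcal Y$ is thus $e^{-\lambda_jz^2}$ times column $j$ of $\Pi$, plus a combination of later columns of $\Pi$ indexed by $J$. Hence
$$\det(\Pi\mathcal Y)_J=\Delta\prod_{j\in J}e^{-\lambda_jz^2}.$$

The left side is the Wronskian of the functions $(p_0\mathcal Y)_j$, $j\in J$, so these form a basis of $\mathcal V$. Any nonzero $\phi\in\mathcal V$ belongs to some basis, and a change of basis multiplies the Wronskian by a nonzero constant. Consequently,
$$\operatorname{ord}_{z_0}\phi\le\operatorname{ord}_{z_0}\Delta+\rho-1\qquad\text{for all }z_0\in\mathbb C.\tag{3}$$

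Taking $\phi=h$ and $z_0=0$ gives $MN-\omega\le\rho N+M^2$, which forces $\rho=M$. In particular, $y\mapsto p_0y$ is injective. Adding (3) for $h$ at $0$ and for any nonzero $\phi\in\mathcal V$ at $1$ gives
$$T+\operatorname{ord}_1\phi\le\deg\Delta+2(M-1)<MN+M^2 .$$
Thus $\operatorname{ord}_1\phi<2\omega$. Since $y(1)$ is arbitrary, the vectors $p_k(1)$ with $k<2\omega$ span $\mathbb C^M$.

**Step 4: The determinant.** For $k<2\omega$, put $b_k:=B^kp_k(1)\in\mathbb Z^M$. Passing from $B^kp_k$ to $B^{k+1}p_{k+1}$ multiplies the total coefficient norm by at most $B(2N+3DB)\le3BN$. Put $\Gamma:=N^{N/2+2\omega}$. This bound, together with (2) and Cauchy's estimate, yields
$$\|b_k\|_1\lesssim\Gamma,\qquad |b_kY(1)|=B^k|h^{(k)}(1)|\lesssim\Gamma N^{-T/2}.$$

Write $Q(e)=bY(1)$, where $b\in\mathbb Z^M$ is nonzero and $\|b\|_1=\|Q\|$. Complete $b$ with $M-1$ of the $b_k$ to a nonsingular integer matrix. For each $i>1$, add $Y_i(1)$ times column $i$ to the first column, and then expand along that column. We obtain
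$$1\le e^{O(MKN)}\,\Gamma^{M-1}\big(|Q(e)|+\|Q\|N^{-T/2}\big).$$
Since $2M\omega=N/4$, we have $\Gamma^{M-1}\le N^{T/2-N/4}$. Hence
$$N^{T/2}|Q(e)|+\|Q\|\ \ge\ N^{N/4}e^{-O(MKN)}.\tag{4}$$

Let $N$ be the least multiple of $8M$ that is at least $N_0:=B^{CM^5}+\log\|Q\|$. For a sufficiently large absolute constant $C$, the conditions of Step 2 hold, $N\le2N_0$, and the right side of (4) is at least $2e^N\ge\|Q\|+1$. Therefore $\log|Q(e)|\ge-\tfrac12MN\log N\ge-N_0^2$. The theorem follows from $M^5\le(D+1)^{10m}$. ∎

## Appendix B. Proof of Corollary 1

Constant polynomials are trivial. Otherwise, let $u_{a_1},\dots,u_{a_m}$ be the variables of $P$ and put $r_j:=a_j^2/2$, so that $E(a_j)=a_je_j$. Let $B$ be twice the product of the numerators and denominators of all the $a_j^2$. Then $B\le2^{2\ell^2+1}$. With $D:=\ell2^\ell$, define
$$Q(X):=B^D\prod_{\zeta\in\{\pm1\}^m}P(\zeta_1a_1X_1,\dots,\zeta_ma_mX_m).$$
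The product is a nonzero integer polynomial in the $a_j^2X_j^2$, of degree at most $D$ in $X$. Thus $Q\in\mathbb Z[X]$ and $\log\|Q\|\le2^{O(\ell)}$.

Theorem 1 gives $|Q(e)|\ge1/\exp_3(O(\ell^2))$. One factor of the product at $X=e$ is $P(E)$. Since $|E(a)|<2$, each of the others is at most $2^\ell\|P\|$ in absolute value. Dividing by these bounds and by $B^D$ proves the claim. ∎

## Appendix C. Proof of Theorem 2

(a) For homogeneous $P$ we have $P(U)=\theta^{\deg P}P(E)$, and Corollary 1 applies.

(b) Suppose that $P_1\ne\pm P_2$ are irreducible members of $\mathcal P_\ell$ with $|P_i(U)|<\eta_\ell$. By (a), neither is homogeneous. Write
$$P_i(tu)=t^{k_i}H_i(t,u),\qquad t\nmid H_i ,$$
so that $1\le\deg_tH_i\le\ell$.

The polynomials $P_1$ and $P_2$ are coprime in $\mathbb Q[t,t^{-1},u]$, and $u\mapsto tu$ is an automorphism of this ring. A common factor of $H_1$ and $H_2$ in $\mathbb Q[t,u]$ is therefore a constant times a power of $t$, and hence constant. By Gauss's lemma, the resultant $Z:=\operatorname{Res}_t(H_1,H_2)\in\mathbb Z[u]$ is nonzero.

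The Sylvester matrix has order at most $2\ell$. Its entries have degree at most $\ell$, and each row has total coefficient norm at most $4^{\ell^2}$. Thus $Z\in\mathcal P_{4\ell^3}$, and Corollary 1 gives $|Z(E)|\ge1/\exp_3(O(\ell^6))$.

Now evaluate the Sylvester matrix at $u=E$. For each $j\ge1$, add $\theta^j$ times the column belonging to $t^j$ to the column belonging to $t^0$. The entries of that column become numbers of the form $\theta^kH_i(\theta,E)=\theta^{k-k_i}P_i(U)$ with $k\ge0$. Expanding along it gives $|Z(E)|\le2^{O(\ell^3)}\eta_\ell$. For sufficiently large $c$, this contradicts the lower bound. ∎

## Appendix D. Proof of Corollary 2

(a) If $P_*$ does not exist, then $P(U)=0$ exactly when $P=0$. If it exists, then $P(U)=0$ exactly when $P_*$ divides $P$. In either case, one fixed program tests for zero. If the value is nonzero, evaluation with increasing precision finds its sign.

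(b) Order the variables by index, and normalize irreducible polynomials to have a positive lexicographically leading coefficient. Let $\alpha_\ell$ be the sign of $S(U)$ for the unique normalized irreducible $S\in\mathcal P_\ell$ with $|S(U)|<\eta_\ell$. If there is no such $S$, choose $\alpha_\ell$ arbitrarily.

Factor $P$ into normalized irreducibles and a sign. The factors lie in $\mathcal P_\ell$, so even exhaustive search takes time $\exp_2(\ell^{O(1)})$. Evaluate each factor at $U$ with error at most $\eta_\ell/4$. With Taylor series, this takes time polynomial in $\log(1/\eta_\ell)$.

If the approximation has absolute value at least $\eta_\ell/2$, its sign is correct. Otherwise the factor is $S$, and its sign is $\alpha_\ell$. For homogeneous $P$, direct evaluation suffices by Theorem 2(a). ∎

## Appendix E. Proof of Theorem 3

Every admissible row is a convex combination of vertices of the polytope of admissible rows. The IMC is thus equivalent to a finite Markov decision process whose actions are these vertices. Both extreme reachability probabilities are therefore attained by fixing one vertex per state (Baier and Katoen, 2008, Sec. 10.6).

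At a vertex, every coordinate equals its lower or upper bound, except possibly one, which equals one minus the sum of the others. There are at most $(L+1)2^L$ such candidates per state. By (1), their entries are integer polynomials evaluated at $U$, so sign tests identify the admissible ones.

Fix an admissible candidate for each $s\notin\mathcal T$. Let $\mathbf T$ be the transition matrix among the non-target cells, and let $\mathbf r$ be the vector of one-step probabilities of entering $\mathcal T$. Since $\underline{\mathbf t}>0$, all row sums of $\mathbf T$ are less than one. Hence $\Delta:=\det(I-\mathbf T)$ is positive at $U$. By Cramer's rule, the reachability probability from $s_{\rm init}$ is $A(U)/\Delta(U)$ for a determinant $A\in\mathbb Z[u]$.

Write $p=p_1/p_2$ with $p_2>0$. The comparison with $p$ is then given by the sign of $p_2A-p_1\Delta$ at $U$. The least and greatest of these signs, over the $2^{O(L^2)}$ choices, solve Problem 1.

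All polynomials tested involve at most $4L^3$ variables of height $2^{O(L)}$. They have degree at most $L^2$ and coefficient norm $2^{O(L^2)}$. They therefore lie in $\mathcal P_\ell\cup\{0\}$ with $\ell:=C'L^3$, for an absolute integer $C'$. Corollary 2 proves (a) and (b).

For (c), the truncated density is still symmetric and unimodal. Formula (1) therefore holds with $U(a)$ replaced by $U(\tilde a)/(2U(\kappa))$, where $\tilde a$ is $a$ clipped to $[-\kappa,\kappa]$. Some transitions may now vanish. For each choice of rows, we first use sign tests to find the states that cannot reach $\mathcal T$, give them value zero and remove them. The remaining matrix has spectral radius less than one, so again $\Delta>0$.

Every quantity tested is now an integer polynomial in the ratios $u_a/(2u_\kappa)$. Multiplication by a power of $2u_\kappa$ makes it homogeneous, preserves its sign at $U$, and respects the size bounds above. Corollary 2(b) thus applies without advice. ∎

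## Appendix F. Proof of Theorem 4

The rows of $\underline{\mathbf t}$ are admissible, and the reachability probability is nondecreasing in every transition entry. Hence $\underline V$ is attained at $\underline{\mathbf t}$. Form $\mathbf T$, $\mathbf r$, $A$ and $\Delta$ from $\underline{\mathbf t}$ as in Appendix E. Regard $V:=(I-\mathbf T)^{-1}\mathbf r$ as a vector of rational functions of $u$, extended by $V=1$ on $\mathcal T$. Put $\partial:=\partial/\partial u_R$. All inequalities below are evaluated at $u=U$.

Each factor of (1) has the form $u_a-u_{a'}$ with $-a\le a'<a\le R$. Its value is the standard Gaussian mass of an interval of length at least $2^{-O(L)}$ inside $[-R,R]$, where $R\le2^{O(L)}$. Therefore
$$\tau:=\min_{s\notin\mathcal T,\ s'\in\mathbb S}\underline{\mathbf t}(s'|s)\ \ge\ 1/\exp_2(O(L)).$$

Because $R$ is the largest index that occurs, $u_R$ never appears in a factor with a negative sign. The derivative of each factor is thus $0$, $1$ or $2$, and the factors themselves lie in $(0,1)$. It follows that $\partial\underline{\mathbf t}(s'|s)\ge0$ for all pairs. For a pair that attains $R$, we have $\partial\underline{\mathbf t}(s'|s)\ge\tau$.

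Differentiating $V=\mathbf r+\mathbf TV$ gives
$$\partial V=(I-\mathbf T)^{-1}g,\qquad g(s):=\sum_{s'\in\mathbb S}\partial\underline{\mathbf t}(s'|s)\,V(s').$$
All entries of $V$ and of $(I-\mathbf T)^{-1}=\sum_k\mathbf T^k$ are at least $\tau$. The row sums of $\mathbf T$ are at most $1-\tau$, so the eigenvalues of $I-\mathbf T$ have modulus at least $\tau$. Consequently,
$$\partial V(s_{\rm init})\ge\tau^3,\qquad\Delta\ge\tau^L.\tag{5}$$

(a) Suppose that $\underline V$ is algebraic, with minimal polynomial $\chi\in\mathbb Z[x]$ of degree $k$. Put $P:=\Delta^k\chi(A/\Delta)\in\mathbb Z[u]$. Then $P(U)=0$, while (5) gives
$$\partial P(U)=\Delta(U)^k\,\chi'(\underline V)\,\partial V(s_{\rm init})\ne0 .$$
So $P\neq0$, the polynomial $P_*$ exists, and $P=P_*G$ for some $G\in\mathbb Z[u]$. Since $\partial P(U)=\partial P_*(U)\,G(U)$, the polynomial $P_*$ involves $u_R$. As a factor of $P$, it involves no variable of larger index.

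Thus $R$ is the largest index occurring in $P_*$, and we take this index as $R_*$. If $P_*$ does not exist, any $R_*$ will do.

(b) Suppose that $|\underline V-p|<1/\exp_3(L^{c'})$. Put $P:=p_2A-p_1\Delta=p_2\Delta\,(V(s_{\rm init})-p)$, and let $\ell=C'L^3$ as in Appendix E. The numbers $p_2$, $\Delta$ and $|\partial\Delta|$ are at most $2^{O(L^2)}$. For sufficiently large $c'$, (5) therefore gives
$$|P(U)|<\eta_\ell^{\,\ell},\qquad\partial P(U)\ge\tau^{L+3}/2 .$$

In particular, $P\in\mathcal P_\ell$. It is a nonzero integer times at most $\ell$ nonconstant irreducible factors, so one factor $S$ satisfies $|S(U)|<\eta_\ell$. Write $P=SG$. If $S$ did not involve $u_R$, then
$$|\partial P(U)|=|S(U)|\,|\partial G(U)|\le\ell\,4^{\ell^2}\eta_\ell<\tau^{L+3}/2 ,$$
where the last inequality holds once $C'$ is large enough. This is a contradiction, so $R$ is the largest index occurring in $S$. By Theorem 2(b), $S$ is determined by $L$ up to sign. We take its largest index as $R_L$, and choose $R_L$ arbitrarily if there is no such $S$.

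Finally, interval iteration for $\underline V$ applies $V\mapsto\mathbf r+\mathbf TV$ to the vectors $0$ and $1$. After $k$ steps it encloses $\underline V$ in an interval of length at most $(1-\tau)^k$. This interval excludes $p$ once $k>\tau^{-1}\log(1/|\underline V-p|)$, which gives both termination claims. ∎

## Appendix G. Proof of Theorem 5

Let $\mathcal R\subset\mathbb R$ consist of the finite sums of numbers $\beta\int_\Omega e^{g(x)}dx$. Here $\beta$ is real algebraic, $\Omega$ is a bounded full-dimensional rational polytope in some $\mathbb R^m$, and $g$ is a polynomial with rational coefficients. By Fubini's theorem, $\mathcal R$ is a ring, and its operations are computable on these representations.

**Zero testing in $\mathcal R$.** Triangulate $\Omega$ and parametrize each simplex polynomially by the unit cube. Each integral becomes a sum of values at $z=1$ of functions
$$\int_{[0,1]^m}J(x)e^{z\tilde g(x)}dx=\sum_{k\ge0}\frac{z^k}{k!}\int_{[0,1]^m}J\tilde g^{\,k}dx,\qquad J,\tilde g\in\mathbb Q[x].$$
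The integrals on the right are computable rationals. For some integer $b$ depending on $J$ and $\tilde g$, those of index at most $k$ are bounded by $b^{k+1}$. They have the common denominator $b^{k+1}\operatorname{lcm}(1,\dots,b(k+1))^m$, which grows at most exponentially in $k$.

The algorithm of Oaku (2013) computes a holonomic system for the integral of a holonomic function over a domain defined by polynomial inequalities. Here it yields a linear differential equation in $z$ with polynomial coefficients. Such equations can also be computed for linear combinations. Every element of $\mathcal R$ is thus $\varphi(1)$ for an E-function $\varphi$ with a known equation and computable Taylor coefficients.

Given such a $\varphi$, the algorithm of Adamczewski and Rivoal (2018, Theorem 2) decides whether it is a transcendental function. If it is, the algorithm lists all algebraic points at which $\varphi$ takes an algebraic value, together with those values. If it is not, we apply the algorithm to the transcendental E-function $\varphi(z)+(z-1)e^z$ instead. In both cases we learn whether $\varphi(1)=0$.

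**Signs in $\mathcal R[\theta]$.** If $\theta$ is transcendental over the fraction field of $\mathcal R$, then $\sum c_k\theta^k$ vanishes exactly when all the $c_k$ do. Otherwise, fix a nonzero $\chi\in\mathcal R[t]$ of least degree with $\chi(\theta)=0$. It has a finite description. Then $\sum c_k\theta^k$ vanishes exactly when the pseudo-remainder of $\sum c_kt^k$ modulo $\chi$ is zero.

In either case, one fixed program tests for zero. Numerical integration finds the signs of nonzero elements. Hence arithmetic and comparisons in the fraction field of $\mathcal R[\theta]$ are computable.

**The three problems.** A nondegenerate Gaussian on $\mathbb R^m$ with rational mean and rational covariance $\Sigma$ has density $(\det\Sigma)^{-1/2}\theta^me^{g(x)}$, with $g\in\mathbb Q[x]$. Its mass on a bounded rational polytope therefore lies in $\mathcal R[\theta]$.

In (a), the cells and the failure state form a finite Markov chain with entries in $\mathcal R[\theta]$. PCTL\* model checking on such a chain uses only automata constructions, graph analysis, linear systems and comparisons (Baier and Katoen, 2008, Ch. 10).

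In (b) and (c), the reachability probability is a finite sum over cell sequences $s_0,\dots,s_k$. In (b), each summand is an integral over $\Xi(s_1)\times\dots\times\Xi(s_k)$ of a product of Gaussian transition densities. Its exponent is a rational polynomial, so the summand lies in $\mathcal R[\theta]$.

In (c), the trajectory follows the sequence exactly when $f(s_{t-1})+v_{t-1}\in\Xi(s_t)$ for $t=1,\dots,k$. These $k$ vectors are jointly Gaussian with rational mean and covariance. The covariance is positive definite because of the independent process noise. Again each summand lies in $\mathcal R[\theta]$, so the comparison with the threshold is decidable. ∎
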